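# Oracle-optimal regularization of nonlinear least squares problems with unknown noise-level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that regularized nonlinear least squares problems can be tuned optimally without knowing the noise-level. The forward model and the regularization function are arbitrary apart from a closedness condition, the problem may be underdetermined, and the noise is isotropic. The proposed rule measures how far the L-curve moves when a small random vector is added to the data. Its error in data space satisfies an oracle inequality with leading constant one, relative to the best point on the entire L-curve at a slightly larger noise-level. The main requirement is that this best point removes two thirds of the noise. Each correction term in the inequality is necessary. The rule also gives an accurate upper bound for the norm of the noise. Used in the discrepancy principle, this bound reproduces the error estimate obtained with the true noise-level, up to a constant factor and a logarithmic remainder.

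## 1. Introduction

Let $s:X\to\mathbb R^m$ be a forward model on a set $X$ and let $\Psi:X\to\mathbb R$ be a regularization function. Given noisy data $b$, the discrepancy principle leads to the problem

$$\min_{x\in X}\Psi(x)\quad\text{subject to}\quad\|s(x)-b\|\le\sigma,\tag{1}$$

where $\sigma=\|b-b_{ex}\|$ is the noise-level. Cornelis and Vanroose [1] solve (1) with their Sequential Projected Newton method. They leave open whether the need to know $\sigma$ can be removed, for instance by generalized cross validation (GCV) or the L-curve. They also point to the importance of underdetermined problems. We give a parameter choice rule that does not use $\sigma$, and prove its optimality without any relation between $m$ and the number of unknowns.

No such rule exists for worst-case noise [2]. We therefore assume that

$$b=b_{ex}+\sigma u,\qquad u\text{ uniformly distributed on the unit sphere of }\mathbb R^m.\tag{2}$$

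This is the noise used in the experiments of [1]. By conditioning on $\sigma$, it includes Gaussian white noise of unknown variance. The vector $b_{ex}$ need not be in the range of $s$. Our only assumption on $s$ and $\Psi$ is that the nested sets

$$K_\tau=\{s(x)-b_{ex}:\Psi(x)\le\tau\}$$

are closed. We only consider levels $\tau$ with $K_\tau\neq\emptyset$.

The L-curve of a data vector $y$ is the graph of

$$\tau\mapsto D_\tau(y)=\min\{\|s(x)-y\|:\Psi(x)\le\tau\}.\tag{3}$$

We call $x$ *efficient* for $y$ if $\|s(x)-y\|=D_{\Psi(x)}(y)$. Every minimizer in (3) is efficient. So is every global minimizer of a Tikhonov functional $\frac12\|s(x)-y\|^2+\alpha\Psi(x)$, although for nonlinear $s$ these need not exhaust the curve [3]. For any radius in (1), the solutions with smallest residual are efficient for $b$. Put

$$\operatorname{err}(x)=\|s(x)-b_{ex}\|,\qquad E(\sigma')=\inf\{\operatorname{err}(x):x\text{ efficient for }b_{ex}+\sigma'u\}.$$

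Thus $E(\sigma)$ is the error of an oracle that knows $b_{ex}$ and picks the best point on the L-curve.

We write $q_v(d)=\|d\|^2-2v^Td$, so that $D_\tau(b_{ex}+v)^2=\|v\|^2+\min_{K_\tau}q_v$.

**Lemma 1.1.** *Let $0<\sigma_1<\sigma_2$ and let $d_i$ minimize $q_{\sigma_iu}$ over $K_\tau$. Then $\|d_1\|\le\|d_2\|$. If $K_\tau$ is convex, then also $\|d_2\|\le(\sigma_2/\sigma_1)\|d_1\|$. Hence $E$ is nondecreasing, and $E(\sigma')/\sigma'$ is nonincreasing when all $K_\tau$ are convex.*

*Proof.* For every $d$ we have

$$(\sigma_2-\sigma_1)\|d\|^2=\sigma_2\,q_{\sigma_1u}(d)-\sigma_1\,q_{\sigma_2u}(d).\tag{4}$$

The right-hand side is no larger at $d_1$ than at $d_2$, which proves the first claim.

In the convex case, $(\sigma_1u-d_1)^T(d_2-d_1)\le0$ and $(\sigma_2u-d_2)^T(d_1-d_2)\le0$. With $k=\sigma_2/\sigma_1$ these give $(d_2-kd_1)^T(d_2-d_1)\le0$. So $d_2$ lies in the ball with diameter $[d_1,kd_1]$, and $\|d_2\|\le k\|d_1\|$. ∎

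Identity (4) suggests that the error can be read from the L-curves at two noise-levels. Adding a random vector of length $t$ to the data produces a second noise-level, approximately $(\sigma^2+t^2)^{1/2}$. The same experiment also reveals $\sigma$. Up to small fluctuations, the L-curve can rise by at most $(\sigma^2+t^2)^{1/2}-\sigma$, and it rises by almost this amount where the residual is almost pure noise.

These two observations lead to a rule with an accuracy parameter $\gamma$ that does not depend on the problem. With high probability its output $\hat x$ satisfies

$$\operatorname{err}(\hat x)\le E_\gamma+C\,\frac{E_\gamma^2}{\sigma}+\frac C\gamma\,\sigma\sqrt{\frac{\log m}{m}},\qquad E_\gamma=E\big((1+4\gamma^2)\sigma\big),$$

whenever $E_\gamma<\sigma/3$. The constant $C$ is absolute, and $\sigma/\sqrt m$ is the noise in a single measurement.

Section 2 derives the rule, proves this inequality, and shows how to solve (1) with an estimated radius. Section 3 discusses earlier work, and section 4 treats the imaging problem of [1]. Section 5 shows that the correction terms are necessary. Section 6 concludes.

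## 2. Derivation of the L-curve shift rule

Fix $\gamma\in(0,1/4]$ and put $\lambda=1+4\gamma^2$. For $y\ge0$ we abbreviate $y_t=(y^2+t^2)^{1/2}$.

> **Algorithm 1: L-curve shift rule**
>
> 1. Draw one vector $z$ uniformly from the unit sphere, independently of $b$.
> 2. For a candidate $x$ with residual $\rho=\|s(x)-b\|>0$, let $t$ be the integer power of two with $\gamma\rho\le t<2\gamma\rho$. Compute
> $$\tilde\rho^2=\tfrac12\big(D_{\Psi(x)}(b+tz)^2+D_{\Psi(x)}(b-tz)^2\big),\qquad\kappa=\frac{\rho^2+t^2-\tilde\rho^2}{t^2}.$$
> 3. Call $x$ *admissible* if $\rho\ge2^{-m}\|b\|$ and $\kappa\le1/2$. In that case put
> $$\nu=\frac{t^2-(\tilde\rho-\rho)^2}{2(\tilde\rho-\rho)},\qquad G(x)=\nu^2+(\nu-\rho)^2.$$
> 4. Among the admissible points that are efficient for $b$, return a point $\hat x$ with $G(\hat x)\le(1+1/m)\inf G$.

Using $x$ itself in the two perturbed problems shows that $\tilde\rho\le\rho_t$, so $\kappa\ge0$. For admissible $x$ we also have $\tilde\rho>\rho$. Hence $\nu\ge\rho$ is the unique solution of $\nu_t-\nu=\tilde\rho-\rho$. It is the noise-level that would explain the observed shift.

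Substituting $\tilde\rho=\nu_t-(\nu-\rho)$ in the definition of $\kappa$ gives

$$\rho=\nu-\tfrac\kappa2(\nu+\nu_t),\qquad G(x)=\Phi(\nu),\quad\text{where }\ \Phi(y)=\rho^2+\kappa\,y(y+y_t).\tag{5}$$

We have $0\le\Phi'(y)\le4\kappa y_t$. Since $\kappa\le1/2$ and $t<\rho/2$, equation (5) also gives

$$\nu\le\tfrac94\rho,\qquad\nu_t\le3\rho,\qquad\nu+\nu_t\le5\rho.\tag{6}$$

Below, $C$ and $c$ denote positive absolute constants that may change from line to line. Fix $\delta\in(0,1/2]$ and put

$$\varepsilon=C_0\sqrt{\frac{\log(m/\delta)}m},\qquad\beta=\frac\varepsilon\gamma.$$

Throughout this section we assume

$$\beta\le c_0\qquad\text{and}\qquad\sigma\ge2^{2-m}\|b_{ex}\|.\tag{7}$$

Here $C_0$ is a large absolute constant, and $c_0$ is a small one chosen afterwards. The first condition says that $m$ is large. The second only excludes exponentially small relative noise-levels.

Efficient points can be non-unique and can depend discontinuously on both the data and the level. We control all of them at once by using the fact that the sets $K_\tau$ are nested. We need concentration on the sphere [4, Theorem 5.1.4]: a 1-Lipschitz function of a uniform unit vector in $\mathbb R^k$ deviates from its mean by more than $r$ with probability at most $2e^{-ckr^2}$.

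**Lemma 2.1.** *Let $u,v$ be random unit vectors whose joint law is invariant under simultaneous orthogonal transformations, with $\|u-v\|\le\theta<2$. Let $\mathcal F$ be a family of nonnegative 1-Lipschitz functions on the sphere that is totally ordered by pointwise comparison, and let $H\ge1$. With probability at least $1-C(H/\varepsilon)e^{-cm\varepsilon^2}$,*

$$|f(u)-f(v)|\le3\theta\varepsilon\qquad\text{for all }f\in\mathcal F\text{ with }f(u)\le H\theta.$$

*Proof.* We may replace $\mathcal F$ by its uniform closure. This is still totally ordered and makes the event measurable.

Write $u=a+w$ and $v=a-w$, and condition on the midpoint $a\ne0$. Both $w$ and $-w$ are then uniform on a sphere of radius at most $\theta/2$ in $a^\perp$. So $f(u)$ and $f(v)$ have the same conditional mean $M(f)$. If $f(u)\le H\theta$, then $M(f)\le(H+1)\theta$.

Divide the functions with $M(f)\le(H+1)\theta$ into at most $3H/\varepsilon$ classes, according to the integer $k=\lfloor M(f)/(\theta\varepsilon)\rfloor$. The pointwise infimum and supremum of a class are 1-Lipschitz. Since the class is separable and totally ordered, they are monotone limits of its members. Their conditional means therefore lie in $[k\theta\varepsilon,(k+1)\theta\varepsilon]$.

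By concentration and a union bound, with the stated probability all these envelopes are within $\theta\varepsilon$ of their means at both $u$ and $v$. For $f$ in class $k$, both $f(u)$ and $f(v)$ then lie in $[(k-1)\theta\varepsilon,(k+2)\theta\varepsilon]$. ∎

The next lemma shows that adding $\pm tz$ has almost the same effect as stretching the unknown noise from $\sigma u$ to $\sigma_tu$. Put $\eta(R)=\sigma^2\varepsilon^2+22t\varepsilon R$.

**Lemma 2.2.** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which $\|b\|\ge\sigma/2$ and the following hold for every power of two $t\in[2^{-m-1}\gamma\sigma,\sigma)$, both vectors $\xi=\sigma u\pm tz$, and every level $\tau$.*

*(a) If $D_\tau(b)\le t/\gamma$, then $D_\tau(b_{ex}+\xi)\le D_\tau(b)+\sigma_t-\sigma+8t\varepsilon$.*

*(b) Suppose $t\ge\gamma\sigma/5$, and let $(v,v')$ be $(\sigma_tu,\xi)$ or $(\xi,\sigma_tu)$. Let $d\in K_\tau$ with $\|d\|\le5\sigma$, and put $R=(\|d\|^2+\sigma^2\varepsilon^2)^{1/2}$. Then some $d'\in K_\tau$ satisfies $\|d'\|\le R$ and*

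$$q_{v'}(d')\le R^2-2v'^Td'\le q_v(d)+\eta(R).$$

*Proof.* Except with probability $4e^{-cm\varepsilon^2}$ we have $|u^Tz|\le\varepsilon$ and $|u^Tb_{ex}|\le\varepsilon\|b_{ex}\|$. The second bound gives $\|b\|\ge\sigma/2$. The first gives

$$\big|\|\xi\|-\sigma_t\big|\le2t\varepsilon.\tag{8}$$

We apply Lemma 2.1 to $u$ and $u'=\xi/\|\xi\|$, with $\theta=2t/\sigma$.

For (a), take the functions $w\mapsto D_\tau(b_{ex}+\sigma w)/\sigma$ and $H=1/\gamma$. We get $D_\tau(b_{ex}+\sigma u')\le D_\tau(b)+6t\varepsilon$. Since $D_\tau$ is 1-Lipschitz, (8) gives the claim.

For (b), put $R_k=\sigma\varepsilon\sqrt k$ for $1\le k\le\lceil25/\varepsilon^2\rceil$. Define

$$h_{\tau,k}(w)=\max\{w^Td:d\in K_\tau,\ \|d\|\le R_k\}$$

whenever this set is nonempty. For fixed $k$, the functions $1+h_{\tau,k}/R_k$ are totally ordered, 1-Lipschitz, and take values in $[0,2]$ on the sphere. Lemma 2.1 with $H=\sigma/t\le5/\gamma$ gives $|h_{\tau,k}(u)-h_{\tau,k}(u')|\le6t\varepsilon R_k/\sigma$. By homogeneity, (8) and $\sigma_t\le\sqrt2\sigma$,

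$$|h_{\tau,k}(\sigma_tu)-h_{\tau,k}(\xi)|\le11t\varepsilon R_k.$$

Given $d$, choose the smallest $k$ with $R_k\ge\|d\|$, so that $R_k\le R$. A point $d'$ attaining $h_{\tau,k}(v')$ satisfies $v'^Td'\ge v^Td-11t\varepsilon R$. This is (b).

Finally, $1/\gamma\le1/\varepsilon\le\sqrt m$. There are therefore at most $Cm$ values of $t$ and $Cm$ values of $k$, and $H/\varepsilon\le5m$. The total failure probability is at most $Cm^3e^{-cm\varepsilon^2}$, which is below $\delta$ for large $C_0$. ∎

The rest of the argument is deterministic. For a candidate $x$, put

$$d=s(x)-b_{ex},\qquad I=\Phi(\sigma)-\sigma^2,\qquad\Lambda=\frac{\sigma}{\sigma_t-\sigma}=\frac{\sigma(\sigma+\sigma_t)}{t^2}.$$

These quantities are defined whether or not $x$ is admissible. We have $\Phi(\sigma)=\rho^2+\Lambda\kappa t^2$ and $\rho^2=\sigma^2+q_{\sigma u}(d)$, and the average of $\|\sigma u\pm tz\|^2$ is $\sigma_t^2$. Hence

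$$I=(1+\Lambda)\,q_{\sigma u}(d)-\frac\Lambda2\sum_\pm\ \min_{K_{\Psi(x)}}q_{\sigma u\pm tz}.\tag{9}$$

This is the perturbed version of (4), which reads

$$\|d'\|^2=(1+\Lambda)\,q_{\sigma u}(d')-\Lambda\,q_{\sigma_tu}(d')\qquad\text{for all }d'.\tag{10}$$

The definitions also give

$$2\kappa\sigma^2\le\Phi(\sigma)-\rho^2\le I-\|d\|^2+2\sigma\|d\|,\tag{11}$$

$$\Lambda\,\eta(R)\le C\sigma\beta(R+\sigma\beta)\qquad\text{if }\gamma\sigma/5\le t<\sigma.\tag{12}$$

We first show that $G$ cannot make a bad candidate look good. The candidate need not be efficient.

**Lemma 2.3.** *On $\mathcal E$, every admissible $x\in X$ with $\rho\le2\sigma$ satisfies*

$$G(x)\ge\sigma^2+\operatorname{err}(x)^2-C\sigma\beta\big(\operatorname{err}(x)+\sigma\beta\big).$$

*Proof.* We have $2^{-m-1}\gamma\sigma\le t<\sigma$ and $D_{\Psi(x)}(b)\le\rho\le t/\gamma$. Lemma 2.2(a) yields

$$\frac{t^2}{\nu+\nu_t}=\tilde\rho-\rho\le\frac{t^2}{\sigma+\sigma_t}+8t\varepsilon.$$

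Multiply by $(\nu+\nu_t)/t^2$ and use $\nu+\nu_t\le5t/\gamma$ from (6). This gives $\nu+\nu_t\ge(1-40\beta)(\sigma+\sigma_t)$, and therefore

$$\nu\ge\sigma-100\sigma\beta.\tag{13}$$

In particular, (6) gives $\rho\ge\sigma/5$. Thus candidates that nearly interpolate the data are never admissible, and $t\ge\gamma\sigma/5$.

Since $\|d\|\le3\sigma$, Lemma 2.2(b) bounds both minima in (9) by $q_{\sigma_tu}(d)+\eta(\|d\|+\sigma\varepsilon)$. By (10) and (12),

$$I-\|d\|^2\ge-C\sigma\beta(\|d\|+\sigma\beta).\tag{14}$$

From (13) and the bound on $\Phi'$ we have $\Phi(\nu)\ge\Phi(\sigma)-600\kappa\sigma^2\beta$. Inserting (11) gives

$$G(x)-\sigma^2-\|d\|^2\ge(1-300\beta)(I-\|d\|^2)-600\sigma\beta\|d\|.$$

Now apply (14). ∎

Conversely, $G$ recognizes every good level.

**Lemma 2.4.** *Suppose $\mathcal E$ holds. Let $d_*$ minimize $q_{\lambda\sigma u}$ over $K_\tau$, and suppose $e=\|d_*\|\le\sigma/3$. Then every minimizer $x$ in (3) for the data $b$ and the level $\tau$ is admissible, and*

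$$G(x)\le\sigma^2+e_1^2+24e_1^3/\sigma,\qquad e_1=e+C\sigma\beta.$$

*Proof.* Lemma 1.1 gives $\|d\|\le e$. Hence $\frac23\sigma\le\rho\le\frac43\sigma$ and $\frac23\gamma\sigma\le t<\frac83\gamma\sigma$. It follows that $\sigma_t\le(1+\frac{32}9\gamma^2)\sigma$ and

$$p:=1-\frac{\sigma_t}{\lambda\sigma}\ge\frac{\gamma^2}3.$$

*The perturbed solutions.* Fix $\xi=\sigma u\pm tz$ and let $d_\xi$ minimize $q_\xi$ over $K_\tau$. Then $\|d_\xi\|\le\|\xi\|+\rho+t\le5\sigma$. Apply Lemma 2.2(b) to $d_\xi$ with $(v,v')=(\xi,\sigma_tu)$. We obtain $R$ and $d'\in K_\tau$ with $\|d'\|\le R$ and

$$q_\xi(d_\xi)+\eta(R)\ge R^2-2\sigma_tu^Td'\ge q_{\sigma_tu}(d').\tag{15}$$

The middle expression is at least

$$pR^2+(1-p)\,q_{\lambda\sigma u}(d')\ge pR^2+(1-p)\,q_{\lambda\sigma u}(d_*)=p(R^2-e^2)+q_{\sigma_tu}(d_*).$$

Applying Lemma 2.2(b) to $d_*$ in the other direction gives $q_\xi(d_\xi)\le q_{\sigma_tu}(d_*)+\eta(e+\sigma\varepsilon)$. Therefore

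$$R^2-e^2\le\frac{\eta(R)+\eta(e+\sigma\varepsilon)}p\le C\sigma\beta(R+e+\sigma\beta),$$

which implies $R\le e+C\sigma\beta$.

*Admissibility.* Since $K_{\Psi(x)}\subset K_\tau$, inequality (15) bounds the corresponding minimum in (9) from below by $q_{\sigma_tu}(d')-\eta(R)$. Optimality of $x$ gives $q_{\sigma u}(d)\le q_{\sigma u}(d')$. By (10), $I$ is therefore at most the average of $\|d'\|^2+\Lambda\eta(R)$ over the two signs. Using (12), we conclude that

$$I\le e_1^2.$$

Now (11) gives $2\kappa\sigma^2\le e_1^2+2\sigma e\le\sigma^2$ for small $c_0$. By (7) we also have $2^{-m}\|b\|\le\sigma/2\le\rho$. So $x$ is admissible.

*Replacing $\sigma$ by $\nu$.* If $\nu\le\sigma$, then $G(x)\le\Phi(\sigma)\le\sigma^2+e_1^2$ and we are done. Suppose $\nu>\sigma$. The function $g(y)=y-\frac\kappa2(y+y_t)$ satisfies $g'\ge1/2$, $g(\sigma)\ge0$ and $g(\nu)=\rho$. Hence

$$I=\rho^2-g(\sigma)^2+\big(\sigma-g(\sigma)\big)^2\ge\tfrac12\rho(\nu-\sigma)+\kappa^2\sigma^2.$$

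Thus $\kappa\le e_1/\sigma$ and $\nu-\sigma\le2e_1^2/\rho$. By (6),

$$\Phi(\nu)-\Phi(\sigma)\le4\kappa\nu_t(\nu-\sigma)\le24e_1^3/\sigma.\qquad∎$$

**Theorem 2.5.** *Assume (2) and (7), and put $E_\gamma=E(\lambda\sigma)$. On the event $\mathcal E$, which has probability at least $1-\delta$, the following holds whenever $E_\gamma<\sigma/3$. Algorithm 1 has an output, and every output satisfies*

$$\operatorname{err}(\hat x)\le E_\gamma+C\frac{E_\gamma^2}\sigma+\frac C\gamma\,\sigma\sqrt{\frac{\log(m/\delta)}m}.\tag{16}$$

*Moreover, for an absolute constant $C_1$, the number $\hat\sigma^2=G(\hat x)/(1-C_1\beta^2)$ satisfies*

$$\sigma^2\le\hat\sigma^2\le\sigma^2+C\big(E_\gamma^2+\sigma^2\beta^2\big).\tag{17}$$

*Proof.* Apply Lemma 2.4 along efficient points for $b_{ex}+\lambda\sigma u$ whose errors tend to $E_\gamma$. This shows that admissible efficient points for $b$ exist. Since $G\ge\rho^2\ge4^{-m}\|b\|^2>0$, step 4 has an output. With $e_1=E_\gamma+C\sigma\beta$ we get

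$$G(\hat x)\le(1+1/m)\big(\sigma^2+e_1^2+24e_1^3/\sigma\big)\le3\sigma^2.\tag{18}$$

The residual of $\hat x$ is therefore at most $2\sigma$, and Lemma 2.3 applies. Since $1/m\le\beta^2$, the error $r=\operatorname{err}(\hat x)$ satisfies

$$r^2-C\sigma\beta r\le e_1^2(1+24e_1/\sigma)+C\sigma^2\beta^2.$$

Solving this inequality gives $r\le e_1(1+12e_1/\sigma)+C\sigma\beta$, which is (16).

Minimizing the bound of Lemma 2.3 over the value of the error gives $G(\hat x)\ge(1-C_1\beta^2)\sigma^2$. Together with (18), this proves (17). ∎

We now return to problem (1). Suppose $b_{ex}=s(x_{ex})$ and define

$$\omega^2=\sup\big\{4(b-b_{ex})^Td-\|d\|^2:d\in K_{\Psi(x_{ex})}\big\}.$$

This is an offset complexity in the sense of [5]. As the next proof shows, $\operatorname{err}(x)\le\omega$ is the basic estimate for solutions of (1) when $\sigma$ is known exactly.

**Theorem 2.6.** *Suppose $\mathcal E$ holds and $\omega\le\sigma/4$. Then $x_{ex}$ is feasible for (1) with radius $\hat\sigma$, and every solution $x$ of that problem satisfies*

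$$\Psi(x)\le\Psi(x_{ex}),\qquad\operatorname{err}(x)\le C(\omega+\sigma\beta).$$

*Proof.* Let $d_*$ minimize $q_{\lambda\sigma u}$ over $K_{\Psi(x_{ex})}$. This set contains $0$, so $\|d_*\|^2\le2\lambda\sigma u^Td_*$. Consequently

$$\omega^2\ge(2/\lambda-1)\|d_*\|^2\ge\tfrac35E_\gamma^2.$$

Thus $E_\gamma<\sigma/3$, and (17) applies. Since $\hat\sigma\ge\sigma$, the point $x_{ex}$ is feasible and $\Psi(x)\le\Psi(x_{ex})$. For $d=s(x)-b_{ex}$ we obtain

$$\|d\|^2=2q_{\sigma u}(d)+\big(4\sigma u^Td-\|d\|^2\big)\le2(\hat\sigma^2-\sigma^2)+\omega^2.$$

The claim follows from (17). ∎

These two inequalities are the input to the convergence theory of the residual method [6]. Suppose, for example, that a stability estimate $\|x-x_{ex}\|\le\Omega(\operatorname{err}(x))$ holds on $\{\Psi\le\Psi(x_{ex})\}$ with $\Omega$ nondecreasing. Then the reconstruction error is at most $\Omega(C(\omega+\sigma\beta))$. The method uses none of $\sigma$, $\Psi(x_{ex})$ and $\Omega$, and one can simply take $\gamma=1/4$.

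It remains to compare $E_\gamma$ with $E(\sigma)$. If the sets $K_\tau$ are convex, Lemma 1.1 gives $E_\gamma\le\lambda E(\sigma)$. For nonlinear models $E$ can jump, but only near a small set of noise-levels.

**Lemma 2.7.** *Fix $u$ and $\sigma_0>0$. The noise-levels $\sigma\in[\sigma_0,2\sigma_0]$ for which*

$$E(\sigma)\le\sigma/4\qquad\text{and}\qquad E(\lambda\sigma)>\exp(\gamma)\max\{E(\sigma),\sigma/\sqrt m\}$$

*occupy at most a fraction $8\gamma\log m$ of this interval, measured by $d\sigma/\sigma$.*

*Proof.* For $y=\log\sigma$, let $F(y)$ be the logarithm of the middle value of $\sigma/\sqrt m$, $E(\sigma)$ and $\sigma$. Then $F$ is nondecreasing and $y-\frac12\log m\le F(y)\le y$. With $h=\log\lambda\le4\gamma^2$, cancellation gives

$$\int_{\log\sigma_0}^{\log2\sigma_0}\big(F(y+h)-F(y)\big)\,dy\le h\big(\log2+\tfrac12\log m\big).$$

The integrand is nonnegative, and it exceeds $\gamma$ at the noise-levels in question. Markov's inequality completes the proof. ∎

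**Remark 2.8.** Take $\gamma=(\log m)^{-2}$ and $\delta=1/m$, and let $m\to\infty$ along any sequence of problems. On $\mathcal E$, and outside the vanishing fraction of noise-levels in Lemma 2.7,

$$\frac{\operatorname{err}(\hat x)}{E(\sigma)}\to1\qquad\text{whenever}\qquad\frac{(\log m)^{5/2}}{\sqrt m}\ll\frac{E(\sigma)}\sigma\ll1.$$

**Remark 2.9.** Lemmas 2.3 and 2.4 hold for all levels simultaneously. The search may therefore be restricted to a finite list of levels, even one chosen from the data. Inequality (16) then holds with the oracle restricted to that list. Each level costs two additional solves of (3).

## 3. Reference methods and related work

If $K_\tau$ is an affine subspace of dimension $k$, then $\kappa\approx k/m$. For small $t$, equation (5) gives

$$G\approx\frac{\rho^2}{(1-\kappa)^2}\,(1+\kappa^2).$$

The first factor is the GCV function [7]. Equivalently, $G=\Phi(\nu)$ is Mallows' $C_p$ [8] with the noise-level estimated by GCV. Random perturbations have long been used to estimate degrees of freedom [9, 10]. Here we take finite differences of optimal values rather than of solutions. Optimal values remain Lipschitz and ordered when the solutions jump, which is what Lemma 2.1 needs.

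Oracle results with leading constant one are classical for linear estimators. See Li [11] and Kneip [12], Bellec and Yang [13] for Tikhonov regularization, and Arlot and Bach [14] for unknown variance. Bellec and Zhang [15] treat Lipschitz estimators with known variance. Baraud, Giraud and Huet [16] allow arbitrary estimators and unknown variance. Their bound has a larger leading constant and involves the approximation of each estimator by a collection of linear spaces.

For nonlinear models or reconstruction methods, GCV was developed as a practical tool in [17, 18, 19]. Jin [20] analyses a Hanke–Raus rule, with error bounds under source conditions and conditions on the noise. We are not aware of an earlier oracle inequality for general nonlinear forward models with unknown noise-level.

The closest earlier work uses added noise. Nemirovski's sample cloning [21] and the coupled bootstrap of Tian [22] and Oliveira, Lei and Tibshirani [23] assess estimators at an elevated noise-level. Our benchmark $E(\lambda\sigma)$ follows that idea. These methods need the variance or an estimate of it. Wainwright's wild refitting [24] bounds the error of firmly nonexpansive estimators under more general noise. It relies on a pilot estimate and a suitably chosen perturbation scale.

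Studying least squares errors through support functions on balls, as in Lemma 2.2(b), is due to Chatterjee [25] for convex sets. The midpoint argument in Lemma 2.1 is related to the Maurey–Pisier rotation argument [26].

It is also useful to compare (17) with knowing the variance. For Gaussian noise, $\sigma^2$ fluctuates around its mean by a relative amount of order $m^{-1/2}$. This fluctuation limits residual-based stopping rules [27]. For fixed $\gamma$ and $\delta$, and $E_\gamma\ll\sigma m^{-1/4}$, the radius $\hat\sigma$ is more accurate than the one computed from the exact variance.

## 4. Test problem: Talbot-Lau X-ray phase contrast imaging

The application in [1] has three unknown images $x=(x_1,x_2,x_3)\in\mathbb R^n$ and the componentwise model

$$s(x)=s_0e^{-Ax_1}\big[1+v_0e^{-Ax_2}\cos(\phi_0+A_\phi x_3)\big].$$

Here $A$ has nonnegative entries and $0<v_0<1$. Let $X$ be a compact box on which $x_1,x_2\ge0$. The sets $K_\tau$ are then compact for every continuous $\Psi$, including unsmoothed total variation. So Theorem 2.5 applies for any number of projection angles, and also in the presence of phase wrapping.

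To estimate $\omega$, put $\bar A=\operatorname{diag}(A,A,A_\phi)$. Differentiating each component shows that $\|s(x)-s(x')\|\le3s_0\|\bar A(x-x')\|$ on $X$. By the Sudakov–Fernique inequality [4, Theorem 7.2.11], a centred Gaussian process with smaller increments has a smaller expected supremum. For noise $N(0,\vartheta^2I)$ and a standard Gaussian vector $g$, this gives

$$\mathbb E\,\omega^2\le12s_0\vartheta\ \mathbb E\sup_{\Psi(x)\le\Psi(x_{ex})}g^T\bar Ax.$$

For $\Psi=\|\cdot\|_1$ the right-hand side is at most $12s_0\vartheta a\|x_{ex}\|_1\sqrt{2\log(2n)}$, where $a$ is the largest column norm of $\bar A$. The hypothesis $\omega\le\sigma/4$ of Theorem 2.6 therefore holds with probability tending to one if

$$s_0a\|x_{ex}\|_1\sqrt{\log n}=o(m\vartheta).$$

This permits $n\gg m$.

## 5. Worst-case examples

We show that for fixed $\gamma$ none of the three corrections in (16) can be dropped. A *rule* is any possibly randomized map from $b$ to an efficient point. In all examples $X\subset\mathbb R^m$, $s(x)=x$, the noise is Gaussian and $m$ is large.

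We use Fano's inequality [28]: a uniform choice among $N$ points is identified with probability at most $(J+\log2)/\log N$, where $J$ is its mutual information with the data.

**Example 1 (the larger noise-level).** Let the noise be $N(0,I)$. By a volume comparison, the ball of radius $\sqrt m$ contains a set $S_m$ of $2^m$ points at mutual distance at least $\sqrt m/2$. Given $S_j$, let $S_{j-1}$ be the half of its points that are least likely to be recovered by nearest-point decoding in $S_j$.

Let $p_j$ be the average success probability of this decoder, which is optimal for a uniform point of $S_j$. Then $p_0=1$. The capacity bound $J\le\frac m2\log2$ for the Gaussian channel [28] gives $p_m\le3/4$. Hence $p_{j-1}-p_j\ge1/(4m)$ for some $j$.

Take $X=S_j$, with $\Psi=0$ on $S_{j-1}$ and $\Psi=1$ elsewhere. The nearest points in $S_{j-1}$ and in $S_j$ are both efficient. For $b_{ex}$ uniform on $S_j$,

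$$\mathbb P\big(E(\sigma)=0\big)\ge\tfrac12p_{j-1}+\tfrac12p_j\ge p_j+\frac1{8m}.$$

No rule returns $b_{ex}$ with probability above $p_j$. So for every rule there is a $b_{ex}$ for which, with probability at least $1/(8m)$, we have $E(\sigma)=0$ and $\operatorname{err}\ge\sqrt m/2$. Thus (16) with $\delta=m^{-2}$ is false for every rule if $E_\gamma$ is replaced by $E(\sigma)$.

**Example 2 (the logarithmic term).** Let the noise be $N(0,I)$, and put $N=\lfloor m^{1/4}\rfloor$ and $a=\frac12\sqrt{\log N}$. Let $X$ be the union of the closed balls $B_i$ with centres $a\mathbf e_i$ and radii $i/N$, for $i\le N$. Put $\Psi=i$ on $B_i$ and take $b_{ex}=a\mathbf e_k$.

With probability tending to one, the distances from $b_{ex}+\lambda\sigma u$ to the centres differ by $O(\log m/\sqrt m)$, which is less than $1/N$. Every ball then contains an efficient point, so $E_\gamma\le1$.

For uniform $k$ we have $J\le a^2/2=\frac18\log N$, and an error below $a/\sqrt2$ identifies $k$. Hence for every rule there is a $k$ for which, with probability at least $1/2$,

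$$E_\gamma\le1\qquad\text{and}\qquad\operatorname{err}\ge c\,\sigma\sqrt{(\log m)/m}.$$

**Example 3 (the quadratic term).** Let $1\ll r\ll\sqrt m$ and $g=r^3/\sqrt m$. Let $X$ be the closed ball of radius $r$ about $0$. Choose $y_0$ with $\|y_0\|^2=r^2-g$, and put $\Psi(y_0)=0$ and $\Psi=1$ elsewhere. For data $y$ outside the ball, the efficient points are $y_0$ and $ry/\|y\|$.

Consider two scenarios.

- In the first, $b_{ex}=0$ and the noise is $N(0,I)$.
- In the second, $b_{ex}\sim N(0,\frac{r^2}mI)$ and the independent noise is $N(0,(1-\frac{r^2}m)I)$.

The data have the same law in both, so a rule selects $y_0$ with the same probability in both.

In the first scenario, selecting $rb/\|b\|$ gives $\operatorname{err}^2\ge E_\gamma^2+g$. In the second, $y=b_{ex}+\lambda\sigma u$ satisfies $b_{ex}^Ty=(1+o_P(1))r^2$ and $\|y\|=(1+o_P(1))\lambda\sqrt m$. Also $b_{ex}^Ty_0=o_P(g)$. Therefore

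$$\operatorname{err}(y_0)^2=\|b_{ex}\|^2+r^2-g+o_P(g),\qquad E_\gamma^2\le\|b_{ex}\|^2+r^2-\tfrac2\lambda g+o_P(g).$$

Here $2/\lambda\ge8/5$, and all these errors are of order $r$. In one of the two scenarios the rule thus has

$$\operatorname{err}\ge E_\gamma+cE_\gamma^2/\sigma$$

with probability at least $1/2-o(1)$. For $r\gg m^{1/4}\log m$ this excess dominates the logarithmic term. It arises because an isotropic part of the signal cannot be distinguished from noise of unknown size.

## 6. Conclusions and outlook

For isotropic noise, the noise-level in (1) can be recovered from the L-curve whenever regularization removes most of the noise. The resulting rule competes with the best point on the whole curve, with leading constant one and with correction terms that no rule can avoid. It also supplies a radius for the discrepancy principle that keeps the exact solution feasible. The proofs need no differentiability, convexity, source condition or restriction on the nonlinearity.

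As is usual in variational regularization, the results concern global minimizers. They do not show that a local solver such as the method of [1] finds them. We have not optimized the constants or tested the rule numerically. The best dependence on $\gamma$ in (16), and the extension to anisotropic or Poisson noise, remain open.
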